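# The Optimal Power of Testing for Personalization When Covariates Outnumber Participants

Claude

*Autonomous unpublished manuscript*

**Tests for the benefit of personalization usually learn a policy and evaluate it on held-out data. We show that the benefit can be certified with polynomially fewer participants than any method needs to learn a useful policy, and we determine how many. Consider a randomized trial with $d$ Gaussian covariates and finitely many interventions and outcomes. Each alternative in a class that includes logistic and probit regression has an integer order $J$, and its benefit becomes detectable at $n\asymp d^{J/(J+1)}$. For $J\ge2$ we find the exact limiting power of the most powerful test. One test attains every threshold and controls Type I error in finite samples, with no outcome model and with ties allowed. At these sample sizes, every learned subgroup of non-negligible size responds like the population as a whole.**

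Interventions can affect people differently even when one intervention is best for everyone. Li and Brunskill [1] therefore study the personalization effect, which is the gain of the best personalized policy over the best single intervention. Their goal is a most powerful test for this effect. Their K-fold Personalization Test (KPT) is shown to be efficient when the best intervention is unique and a nearly optimal policy can be learned quickly. They leave ties and sample size calculations open.

We study these questions when there are too many covariates to learn a policy. Three different sample sizes emerge. In a logistic model, heterogeneous effects can be detected with about $\sqrt d$ participants. Learning a policy that usefully improves on a unique best intervention takes $d^{1-o(1)}$. Showing that such a policy exists takes $d^{J/(J+1)}$, where $J$ is the first order at which the moments of the outcome model rule out a universally best intervention.

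## Method

We observe $n$ independent participants with covariates $X\sim N(0,I_d)$, a randomized intervention $A$ and an outcome $Y$. The *label* $W=(A,Y)$ takes $\ell<\infty$ values. A *model* is any measurable family $f_w(x)=\Pr(W=w\mid X=x)$ consistent with the randomization. With $r(x,a)=\mathbb E[Y\mid X=x,A=a]$, its personalization effect is
$$\psi(f)=\mathbb E\max_a r(X,a)-\max_a\mathbb E\,r(X,a).$$
We test $H_0:\psi\le c$, where $c\ge0$ is the cost of personalizing. The case $c=0$ is the null hypothesis of [1] with an unrestricted policy class.

Put $p_w=\mathbb E f_w(X)$ and $\beta_w=\mathbb E[Xf_w(X)]$, and let $H_j$ be the $j$th Hermite tensor. The vectors $\beta_w$ cannot be estimated when $n\ll d$. We estimate instead the finite arrays
$$\theta_j(f)[w_0,\dots,w_j]=\mathbb E\big[f_{w_0}(X)\,\langle H_j(X),\beta_{w_1}\otimes\cdots\otimes\beta_{w_j}\rangle\big].$$
Thus $\theta_0$ lists the $p_w$, and $\theta_1$ is the Gram matrix of the $\beta_w$. An unbiased estimate $\hat\theta_j$ is the average of
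$$\langle H_j(X_0),X_1\otimes\cdots\otimes X_j\rangle\prod_{l=0}^j\mathbf 1\{W_l=w_l\}\tag{1}$$
over ordered choices of $j+1$ distinct participants. Its root mean squared error is at most
$$v_j=\sqrt{j!}\,\sum_{s=1}^{j+1}\binom{j+1}{s}\sqrt{d^{s-1}\Big/\binom ns}.$$

Let $\underline\psi$ be the smallest $\psi(f)$ among models $f$ on $\mathbb R^\ell$ that satisfy
$$\|\hat\theta_j-\theta_j(f)\|\le v_j\sqrt{2^{j+1}/\alpha}\qquad(0\le j<n),\tag{2}$$
with $\underline\psi=\infty$ if there is none. The *moment test* rejects when $\underline\psi>c$. It learns no policy and does not split the data.

## Results

### The best possible power

The moment test has level $\alpha$ for every $n$, $d$ and null model (Theorem 1). We measure power against *index alternatives* $f(x)=g(U^\top x)$, where $g$ is a fixed model on $\mathbb R^k$ and the $k$ orthonormal columns of $U$ are unknown. Let $\mathrm{Pow}_{n,d}(g)$ be the largest power that a level-$\alpha$ test can guarantee for all $U$.

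The *order* $J$ of $g$ is the least $j$ such that no null model, in any dimension, has the same $\theta_0,\dots,\theta_j$ as $g$. Let $\mathcal C$ be the set of arrays $\theta_J(f)$ over null models $f$ that share $\theta_0,\dots,\theta_{J-1}$ with $g$. Define
$$\Delta^2=\frac1{J!}\min_{t\in\mathcal C}\sum_{w_0,\dots,w_J}\frac{(\theta_J(g)-t)[w_0,\dots,w_J]^2}{p_{w_0}\cdots p_{w_J}}.\tag{3}$$

Our main result is Theorem 2. If $n\ll d^{J/(J+1)}$, the best power tends to $\alpha$. If $n\gg d^{J/(J+1)}$, the power of the moment test tends to one. In between, for $J\ge2$,
$$\boxed{\ \frac{n^{J+1}}{d^J}\to\lambda\quad\Longrightarrow\quad \mathrm{Pow}_{n,d}(g)\to\Phi\big(\Delta\sqrt\lambda-z_{1-\alpha}\big).\ }$$

The proof shows that, against the hardest null model, the trial is only as informative as observing each participant's $U^\top X$ at a signal-to-noise ratio of order $n/d$. A difference in $J$th moments then contributes information of order $(n/d)^J$ per participant.

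### Logistic regression

Let the control succeed with probability $1/2$ and the treatment with probability $\operatorname{logit}^{-1}(\epsilon(u^\top x-t))$, where $|u|=1$, $t\ge0$ and $\epsilon>0$ is small and fixed. Treatment helps a share $1-\Phi(t)$ of the population. For $c=0$, the exponent jumps whenever $t$ passes the largest zero of a Hermite polynomial (Proposition 3).

| $t$ | Share helped | Sample size needed |
|---|---|---|
| $0$ | 50% | $d^{1/2}$ |
| $(0,1)$ | 15.9% to 50% | $d^{2/3}$ |
| $(1,\sqrt3)$ | 4.2% to 15.9% | $d^{4/5}$ |
| $(\sqrt3,\sqrt{3+\sqrt6})$ | 1.0% to 4.2% | $d^{6/7}$ |

The exponents $2/3,4/5,6/7,\dots$ are also attained by a test that is valid for an unknown, non-Gaussian covariate distribution with bounded moments (Theorem 4).

### Comparison with learning a policy

Suppose the best single intervention is unique and $n\le d^{1-\delta}$. With high probability, a learned policy then gains less than any fixed negative power of $d$, whatever the learner (Theorem 3). This gain is the quantity that KPT estimates once it has found the best single intervention. Policy evaluation therefore misses a benefit of constant size that the moment test detects.

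### Discussion

A trial can establish that personalization is worthwhile long before it can say whom to treat differently. Such a finding can justify a larger trial. Corollary 1 identifies how much of the benefit can be certified between consecutive thresholds.

The exact power formula assumes known Gaussian covariates and finitely many outcomes. It also assumes that nothing is known about $U$, so prior knowledge such as sparsity could lower the thresholds. The moment test attains every threshold without tuning, but the test attaining the exact constant is tailored to $g$, as in the Neyman–Pearson lemma. For $J=1$ we determine the threshold but not the constant. The constants in (2) are conservative, and we make no claim about power at small sample sizes.

---

# Supplementary Materials

## 1 Notation and objective

**Assumption 1 (Randomized trial).** The observations $O_i=(X_i,A_i,Y_i)$ are i.i.d. The intervention lies in a finite set $\mathcal A$, is independent of $X$, and has known probabilities $e_a>0$. The outcome lies in a fixed finite subset of $[0,1]$.

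**Assumption 2 (Gaussian covariates).** $X\sim N(0,I_d)$.

A model is thus any measurable $f$ with $f_w\ge0$ and $\sum_yf_{(a,y)}=e_a$. It is *null* if $\psi(f)\le c$. The next assumption concerns only the alternative.

**Assumption 3 (Regular index alternative).** The model $g$ on $\mathbb R^k$ has $\psi(g)>c$ and all $p_w>0$, and the vectors $\beta_w(g)$ span $\mathbb R^k$.

For example, let $Y$ be binary with $r(x,a)=F(b_a+\gamma_a^\top x)$, where $F$ is strictly increasing with values in $(0,1)$. Then $\beta_{(a,1)}$ is a positive multiple of $\gamma_a$. Assumption 3 holds on the span of the $\gamma_a$ whenever $\psi>c$.

Fix $\alpha\in(0,1)$. Our objective is to compute
$$\mathrm{Pow}_{n,d}(g)=\sup_\phi\,\inf_U\,\mathbb E_{g(U^\top\cdot)}\,\phi,$$
where $\phi$ ranges over randomized tests with level $\alpha$ under every null model on $\mathbb R^d$.

We write $\|\cdot\|$ for the Euclidean norm of an array and $\|\cdot\|_*$ for the nuclear norm. The Hermite tensors are defined by $e^{\langle t,x\rangle-|t|^2/2}=\sum_j\langle H_j(x),t^{\otimes j}\rangle/j!$. They satisfy
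$$\mathbb E\langle H_j(X),T\rangle^2\le j!\,\|T\|^2,\qquad \|\mathbb E[u(X)H_j(X)]\|^2\le j!\,\mathbb Eu(X)^2,\tag{4}$$
with equality in the first bound for symmetric $T$. We call $\mathbb E[f_wH_j]$ the *coefficients of order $j$* of $f$. Put $\theta_{\le j}=(\theta_0,\dots,\theta_j)$. Let $\mathcal N_j$ be the set of its values over null models in all dimensions.

**Lemma 1.**

(a) Every model has the same $\theta_j$, for all $j$, as a model on $\mathbb R^\ell$ with no larger $\psi$.

(b) The set $\mathcal N_j$ is compact. The minimum defining $\underline\psi$ is attained when (2) is feasible.

(c) Under Assumption 3 and for $j\ge1$, we have $\theta_{\le j}(g)\in\mathcal N_j$ if and only if some null model on $\mathbb R^k$ shares the coefficients of $g$ of orders $0,\dots,j$. Moreover $1\le J<\infty$.

(d) If also $J\ge2$, then $\mathcal C$ consists of the arrays $\theta_J(\tilde g)$ for null $\tilde g$ on $\mathbb R^k$ that share the coefficients of $g$ below order $J$. It is compact and convex, and $\Delta>0$.

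*Proof.* Replace $f$ by its conditional expectation given the projection of $X$ on the span of the $\beta_w$. This preserves every $\theta_j$, and by Jensen's inequality it does not increase $\psi$. Rotations and unused coordinates change nothing. This proves (a).

The models on $\mathbb R^\ell$ form a weakly compact subset of $L^2$. Each $\theta_j$ is a polynomial in finitely many continuous linear functionals, so it is weakly continuous. The first term of $\psi$ is convex and norm continuous, and the second depends only on $\theta_0$. Hence $\psi$ is weakly lower semicontinuous, which gives (b).

Suppose $\theta_1(f)=\theta_1(g)$. The two families $(\beta_w)$ have the same Gram matrix. The reduction above, followed by an isometry, turns $f$ into a model $\tilde g$ on $\mathbb R^k$ with $\beta_w(\tilde g)=\beta_w(g)$. These vectors span $\mathbb R^k$, so $\theta_j(\tilde g)=\theta_j(g)$ exactly when the coefficients of order $j$ agree. This gives the equivalence in (c) and the description in (d).

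The constant model $f_w=p_w$ is null, so $J\ge1$. If null models matched $g$ to every order, a weak limit of them would be null and equal to $g$. So $J<\infty$.

Finally, fixing the coefficients of orders 0 and 1 makes $\psi$ convex and $\theta_J$ linear, so $\mathcal C$ is convex. It is a nonempty slice of the compact set $\mathcal N_J$ and does not contain $\theta_J(g)$. ∎

## 2 Related Work

Tests for the benefit of personalization go back to tests for qualitative interactions [2]. The tests in [1, 3] evaluate a learned policy. Bastani, Bastani and Chen [4] ask whether establishing that an improving policy exists is easier than finding one. They prove a gap for finitely many covariate types when learners obey a monotonicity condition. Our separation is in a different model and holds for all learners.

The closest work estimates a value without learning a predictor [5, 6]. Kong, Valiant and Brunskill [7] estimate the optimal policy value from about $\sqrt d$ samples when outcomes are linear and covariates are Gaussian. Lee et al. [8] extend this to other covariate distributions using U-statistics for moments of linear scores, and (1) is a variant of their idea. Related moment methods apply to known links [9].

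The policy value guarantees in [7, 8] rely on the linear outcome model. Our null hypothesis imposes no outcome model, and Theorem 2 shows that $\sqrt d$ samples are then insufficient whenever $J\ge2$. Exponents of the form $1-1/j$ also arise in [6], where they come from an unknown covariance. We know of no earlier determination of the thresholds or the optimal power in our problem.

Several proof ideas have precedents. Moment matching was used for positivity testing in [10]. Our repeated conditioning of the Gram matrix follows the idea of Bolthausen [11]. Lemma 6 is a second moment argument of the kind used in [12], and Proposition 1 is a central limit theorem of de Jong's type [13]. The eigenvalue criterion in Theorem 4 is Lasserre's criterion for nonnegativity [14]. Its connection with zeros of orthogonal polynomials appears in [15].

## 3 The Moment Test Has Valid Type-I Error

**Theorem 1.** Under Assumptions 1–2, $\Pr_f(\underline\psi\le\psi(f))\ge1-\alpha$ for all $n$, $d$ and $f$. If $g$ satisfies Assumption 3 and $n^{J+1}/d^J\to\infty$, then $\Pr_{g(U^\top\cdot)}(\underline\psi>c)\to1$ uniformly in $U$.

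*Proof.* By Lemma 2 below and Chebyshev's inequality, the true model satisfies (2) with probability at least $1-\sum_j\alpha2^{-j-1}\geq1-\alpha$. Lemma 1(a) gives the first claim.

If $n^{J+1}/d^J\to\infty$, then $v_j\to0$ for $j\le J$. Every model satisfying (2) then has $\theta_{\le J}$ within $o_P(1)$ of $\theta_{\le J}(g)$. This point is at positive distance from the compact set $\mathcal N_J$. ∎

**Lemma 2.** $\mathbb E\|\hat\theta_j-\theta_j\|^2\le v_j^2$.

*Proof.* Let $h(O_0,\dots,O_j)$ be any kernel and $\hat h$ its U-statistic. The Hoeffding component of $h$ indexed by $I\subseteq\{0,\dots,j\}$ has $L^2$ norm at most that of $\mathbb E[h\mid O_I]$. Averaging over distinct participants divides this bound by $\binom n{|I|}^{1/2}$. Hence
$$\|\hat h-\mathbb Eh\|_{L^2}\le\sum_{I\ne\emptyset}\binom n{|I|}^{-1/2}\big\|\mathbb E[h\mid O_I]\big\|_{L^2}.\tag{5}$$

For the array (1), integrating out $O_l$ with $l\ge1$ replaces $X_l\mathbf 1\{W_l=w_l\}$ by $\beta_{w_l}$. By (4), $\sum_w|\beta_w|^2\le1$ and $\sum_w\|\mathbb E[f_wH_j]\|^2\le j!$. Summing over labels and using (4) again gives
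$$\big\|\mathbb E[h\mid O_I]\big\|_{L^2}^2\le\begin{cases}j!\,d^{|I|-1},&0\in I,\\ j!,&0\notin I.\end{cases}\tag{6}$$
Substituting (6) in (5) proves the lemma. ∎

## 4 The Optimal Power

**Theorem 2.** Under Assumptions 1–3, let $d\to\infty$ with $n^{J+1}/d^J\to\lambda\in[0,\infty]$. Then $\mathrm{Pow}_{n,d}(g)$ tends to $\alpha$ if $\lambda=0$ and to $1$ if $\lambda=\infty$. If $J\ge2$, it tends to $\Phi(\Delta\sqrt\lambda-z_{1-\alpha})$ for every $\lambda$.

*Proof.* The case $\lambda=\infty$ is Theorem 1. Next let $J\ge2$ and $0<\lambda<\infty$, and let $\theta^\circ$ attain the minimum in (3).

*A test attaining the limit.* Put $\kappa=(\theta_J(g)-\theta^\circ)/(p_{w_0}\cdots p_{w_J})$, entry by entry. Then
$$\langle\kappa,\theta_J(g)-\theta^\circ\rangle=\sum\kappa^2p_{w_0}\cdots p_{w_J}=J!\,\Delta^2.$$
Since $\mathcal C$ is convex, $\langle\kappa,t-\theta^\circ\rangle\le0$ for all $t\in\mathcal C$. Fix $\alpha'<\alpha$, and reject when both
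$$\|\hat\theta_{\le J-1}-\theta_{\le J-1}(g)\|\le\Big(\sum_{j<J}v_j\Big)^{1/2}\quad\text{and}\quad\langle\kappa,\hat\theta_J-\theta^\circ\rangle>z_{1-\alpha'}\frac{J!\,\Delta}{\sqrt\lambda}.$$

Here $v_j\to0$ for $j<J$. Under the alternative, the first condition therefore holds with probability tending to one. By Proposition 1, the power tends to $\Phi(\Delta\sqrt\lambda-z_{1-\alpha'})$.

For the level, take any sequence of null models. Pass to a subsequence along which $\theta_{\le J}$ converges to a point $\theta^\infty\in\mathcal N_J$. If $\theta^\infty_{\le J-1}\ne\theta_{\le J-1}(g)$, the first condition fails with probability tending to one. Otherwise $\theta_J^\infty\in\mathcal C$, and Proposition 1 bounds the limiting rejection probability by $\alpha'$. The test thus has level $\alpha$ for all large $d$. Now let $\alpha'\uparrow\alpha$.

*No test does better.* Let $\mathbf X$ be the $n\times d$ covariate matrix and $\mathbf W$ the labels. Averaging a test over rotations of $\mathbb R^d$ preserves its level and does not lower its worst-case power. So we may assume that it depends only on $\mathbf W$ and
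$$M=\mathbf X\mathbf X^\top=ZZ^\top+N,\qquad Z=\mathbf XU.\tag{7}$$
Here $N$ is Wishart with $d-k$ degrees of freedom and is independent of $(Z,\mathbf W)$. Lemma 1(d) gives a null $\tilde g$ with $\theta_J(\tilde g)=\theta^\circ$. Proposition 2 applied to $\tilde g$ gives the matching bound.

*The case $\lambda=0$.* The trivial test has power $\alpha$. For $J\ge2$ the upper bound follows because $\mathrm{Pow}_{n,d}$ is nondecreasing in $n$. For $J=1$ we have $\mathbb E\|ZZ^\top\|_*=nk=o(\sqrt d)$. By Lemma 7, $(\mathbf W,M)$ is within $o(1)$ of $(\mathbf W,N)$ in total variation, both under $g$ and under the constant null model $f_w=p_w$. ∎

**Corollary 1.** Under Assumptions 1–3, let $\psi_j(g)=\inf\{\psi(f):\theta_{\le j}(f)=\theta_{\le j}(g)\}$, and suppose $d^{j/(j+1)}\ll n\ll d^{(j+1)/(j+2)}$. Then $\underline\psi\ge\psi_j(g)-o_P(1)$. Conversely, if $L$ is any $(1-\alpha)$ lower confidence bound for $\psi$, then $\inf_U\Pr(L>c')\le\alpha+o(1)$ for every $c'>\psi_j(g)$.

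*Proof.* For a cost $0\le c'<\psi_j(g)$ the order is at most $j$, so Theorem 1 applies. For $\psi_j(g)<c'<\psi(g)$ the order exceeds $j$, so Theorem 2 applies with $\lambda=0$. For $c'\ge\psi(g)$, use the coverage of $L$. ∎

### 4.1 Asymptotic normality under every model

In the rest of Section 4, $J\ge2$ and $n^{J+1}/d^J\to\lambda\in(0,\infty)$.

**Proposition 1.** Let $f_d$ be any models on $\mathbb R^d$ with $p_w(f_d)\to p_w$. Let $\kappa$ be a fixed array, symmetric in its last $J$ indices. Then
$$\langle\kappa,\hat\theta_J-\theta_J(f_d)\rangle\Rightarrow N(0,\tau^2/\lambda),\qquad\tau^2=J!\sum\kappa^2p_{w_0}\cdots p_{w_J}.$$

*Proof.* Let $h=d^{-J/2}\kappa[W_0,\dots,W_J]\,\langle H_J(X_0),X_1\otimes\cdots\otimes X_J\rangle$, and let $\bar h$ be its fully degenerate Hoeffding component. By (6), $\|h-\bar h\|_{L^2}=O(d^{-1/2})$. By (5) and (6), the other components contribute $o_P(1)$ to the statistic. It suffices to show that
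$$T=n^{-(J+1)/2}\sum_{i_0,\dots,i_J\text{ distinct}}\bar h(O_{i_0},\dots,O_{i_J})\Rightarrow N(0,\tau^2).$$

*Variance.* Put $G_{il}=\langle X_i,X_l\rangle/\sqrt d$. In the expansion of $H_J$, every term other than the leading one replaces some pairs $\langle X_0,X_l\rangle\langle X_0,X_{l'}\rangle$ by $-\langle X_l,X_{l'}\rangle$. So $h=\kappa\prod_{l\ge1}G_{0l}+O(d^{-1/2})$ in every $L^s$. In particular, $\bar h$ is bounded in every $L^s$.

By (4), $\mathbb E[XX^\top\mathbf 1\{W=w\}]$ is within $\sqrt2$ of $p_w(f_d)I$ in Euclidean norm. Therefore, for $l\notin\{i,i'\}$,
$$\mathbb E\big[\mathbf 1\{W_l=w\}G_{il}G_{i'l}\mid O_i,O_{i'}\big]=p_w\mathbf 1\{i=i'\}+o(1)\quad\text{in every }L^s.$$
Let $\pi$ permute the arguments of $h$. If $\pi$ fixes $0$, this gives $\mathbb E[h\,(h\circ\pi)]\to\tau^2/J!$. Otherwise, since $J\ge2$, some observation is in the first position of neither copy. Integrating it out gives the limit zero. Thus $\sum_\pi\mathbb E[\bar h\,(\bar h\circ\pi)]\to\tau^2$.

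*An operator bound.* Split $\{0,\dots,J\}$ into nonempty sets $I$ and $I'$. We claim that
$$|\mathbb E[\bar h\,F(O_I)F'(O_{I'})]|\le Cd^{-1/2}\|F\|_{L^2}\|F'\|_{L^2}.\tag{8}$$
The centering projections that define $\bar h$ can be moved onto $F$ and $F'$, so it suffices to treat $h$. Say $0\in I$, and fix the labels $w$ on $I'$. By Bessel's inequality, the tensor $\mathbb E[F'\mathbf 1\{W_{I'}=w\}\bigotimes_{l\in I'}X_l]$ has norm at most $\|F'\|_{L^2}$. Cauchy–Schwarz and (4) now give the factor $Cd^{-J/2}d^{(J-|I'|)/2}$, which proves (8).

*Moments.* Expand $\mathbb ET^s$. A term vanishes if some participant occurs only once. Among the other terms, only $o(n^{s(J+1)/2})$ have a participant occurring three or more times. Each remaining term defines a multigraph whose vertices are the $s$ copies of $\bar h$ and whose edges are participants. Its expectation factors over connected components.

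In a component with at least three vertices, choose a vertex $u$ with two distinct neighbors, one of which is $u'$. Let $F$ be the copy at $u'$. Let $F'$ be the product of the copies other than $u$ and $u'$, integrated over the participants that they share with each other. Repeated Cauchy–Schwarz gives $\|F'\|_{L^2}=O(1)$. Apply (8) at $u$ with the participants shared by $F$ and $F'$ held fixed, and then apply Cauchy–Schwarz over those participants. The component contributes $O(d^{-1/2})$.

Only pairings of the copies survive. So $\mathbb ET^s$ tends to the $s$th moment of $N(0,\tau^2)$. ∎

### 4.2 Efficiency

**Proposition 2.** Let $\tilde g$ be a model on $\mathbb R^k$ that shares the coefficients of $g$ below order $J$ and has $\theta_J(\tilde g)=\theta^\circ$. If a test based on $(\mathbf W,M)$ has level $\alpha$ under $\tilde g$, its power under $g$ is at most $\Phi(\Delta\sqrt\lambda-z_{1-\alpha})+o(1)$.

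Since $n\gg\sqrt d$, both models are easily distinguished from pure noise, so comparing each with noise cannot work. We instead remove the informative directions of $M$ in finitely many rounds. We then show that only the first round separates the two models.

**Scales.** Put $\sigma=\sqrt{n/d}$, so that $n\asymp\sigma^{-2J}$ and $d\asymp\sigma^{-2J-2}$. Write $x\prec y$, or $x=O_\prec(y)$, if $\|x\|\le y(\log d)^C$ for some constant $C$ and all large $d$. All bounds are uniform over participants.

**Laws.** A *bounded law* $\mu=\bigotimes_i\mu_i$ is the law of an $n\times k$ matrix $R$ with independent rows $R_i\prec1$. Its mean is denoted $m$. Two bounded laws $\mu,\tilde\mu$ are *matched* if
$$\int z^{\otimes j}\,d(\mu_i-\tilde\mu_i)\prec\sigma^{J-j}\qquad(1\le j\le J).$$
For an orthogonal projection $P$, let $\mathrm{Wis}(P,\nu)$ be the Wishart law with scale $P$ and $\nu=d-O(1)$ degrees of freedom. Let $\mathsf M(\mu,P,\nu)$ be the law of $PRR^\top P+N$, where $R\sim\mu$ and $N\sim\mathrm{Wis}(P,\nu)$ are independent.

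**One round.** Let $K$ have $l=O(1)$ orthonormal columns in the range of $P$, whose span contains the columns of $Pm$. Set
$$P'=P-KK^\top,\qquad\bar R=R-m,\qquad\Gamma=m^\top K/\sqrt d,\qquad S=(I+\Gamma^\top\Gamma)^{1/2}.$$
Then $P'm=0$ and $\|\Gamma\|=\|Pm\|/\sqrt d\prec\sigma$. Independently draw a standard Gaussian $n\times l$ matrix $\xi$, $N_0\sim\mathrm{Wis}(I_l,\nu)$ and $N'\sim\mathrm{Wis}(P',\nu-l)$. Define
$$\begin{aligned}M_0&=d\,\Gamma^\top\Gamma+N_0,&\eta&=(\bar R\Gamma+\xi)S^{-1},\\ R'&=(\bar R-\xi\Gamma^\top)(I+\Gamma\Gamma^\top)^{-1/2},\qquad&M'&=P'R'R'^\top P'+N'.\end{aligned}$$
Lemma 3 shows that $M$ can be simulated from $(M_0,\eta,M')$.

The matrix $M_0$ is independent of $(\eta,M')$, and the rows of $\eta$ are independent. Given $\bar R_i=z$, the density of $\eta_i$ relative to $N(0,I_l)$ is
$$F_\Gamma(z,\eta_i)=\det(S)\exp\big(-\tfrac12|\Gamma\eta_i|^2+z^\top\Gamma S\eta_i-\tfrac12|\Gamma^\top z|^2\big).\tag{9}$$
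Given $\eta$, the rows
$$R_i'=(I+\Gamma\Gamma^\top)^{1/2}\bar R_i-\Gamma\eta_i\tag{10}$$
are independent. Denote their conditional law by $\mu'$ and its mean by $m'$, so that $M'\mid\eta\sim\mathsf M(\mu',P',\nu-l)$.

Call $\eta$ *typical* if every row has norm at most $\log d$. Each row violates this with probability $O(d^{-10})$. Tildes denote the same objects built from $\tilde\mu$ with the same $K$.

*Proof of Proposition 2.* The labels have the same law under both models. Condition on them, with label counts $n_w$ satisfying $n_w/n\to p_w$. The rows of $Z$ in (7) are then independent, with density $g_{W_i}/p_{W_i}$ relative to $N(0,I_k)$.

Condition also on $|Z_i|\le\log d$ for all $i$. This changes the law of $M$ by $o(1)$ and each fixed moment by $O(d^{-10})$. We obtain matched bounded laws $\mu,\tilde\mu$. Their moments below order $J$ differ by $O(d^{-10})$. For label $w$, their $J$th central moments differ by $D_w/p_w+O(d^{-10})$, where $D_w=\mathbb E[(g_w-\tilde g_w)H_J]$.

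Run one round with $P=I$, taking the columns of $K$ to be the normalized indicator vectors of the labels. Column $w$ of $\Gamma$ is $\sigma(\beta_w/\sqrt{p_w}+o(1))$, and $\Gamma-\tilde\Gamma=O(d^{-10})$. By Lemma 7, the two laws of $M_0$ differ by $o(1)$ in total variation. By Lemmas 4 and 5, so do the two conditional laws of $M'$, uniformly over typical $\eta$. By Lemma 3, it therefore suffices to consider tests based on $(\mathbf W,\eta)$.

The generating function of the Hermite tensors turns (9) into
$$F_\Gamma(z,\eta_i)=F_\Gamma(0,\eta_i)\sum_{j\le J}\frac{\langle H_j(S\eta_i),(\Gamma^\top z)^{\otimes j}\rangle}{j!}+O_\prec(\sigma^{J+1})\qquad(z,\eta_i\prec1).$$
Integrate over the two centered laws. On $|\eta_i|\le\log d$, both densities of $\eta_i$ are $1+O_\prec(\sigma)$. Their ratio is $1+\delta_i$, where
$$\delta_i=\frac{\langle H_J(\eta_i),(\Gamma^\top)^{\otimes J}D_{W_i}\rangle}{J!\,p_{W_i}}+O_\prec(\sigma^{J+1}).$$
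Set $\delta_i=0$ elsewhere. Under $\tilde g$ the $\delta_i$ are independent, with $\delta_i\prec n^{-1/2}$ and $\mathbb E\delta_i=O(d^{-10})$. By (4),
$$\sum_i\mathbb E\delta_i^2=\sum_w\frac{n_w}{J!\,p_w^2}\big\|(\Gamma^\top)^{\otimes J}D_w\big\|^2+o(1)\to\lambda\Delta^2.$$
The limit uses $n\sigma^{2J}\to\lambda$ and $\langle D_{w_0},\beta_{w_1}\otimes\cdots\otimes\beta_{w_J}\rangle=(\theta_J(g)-\theta^\circ)[w_0,\dots,w_J]$.

By Lindeberg's theorem, the log likelihood ratio $\sum\delta_i-\frac12\sum\delta_i^2+o_P(1)$ converges under $\tilde g$ to $N(-\lambda\Delta^2/2,\lambda\Delta^2)$. The limit is the same without conditioning on the labels. The Neyman–Pearson lemma and Le Cam's third lemma give the bound. ∎

### 4.3 Technical lemmas

**Lemma 3 (One round simulates the data).** There is a map, depending only on $P$ and $K$, that sends $(M_0,\eta,M')$ to a matrix whose law is within $o(1)$ of $\mathsf M(\mu,P,\nu)$ in total variation.

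*Proof.* Let $M\sim\mathsf M(\mu,P,\nu)$ and $a=R^\top K$. The block decomposition of a Wishart matrix, together with $P'm=0$, gives
$$\begin{aligned}M_{11}&=K^\top MK=a^\top a+N_0,\\ M_{21}&=P'MK=P'(\bar Ra+\xi N_0^{1/2}),\\ M_{22}&=P'MP'=P'(\bar R\bar R^\top+\xi\xi^\top)P'+N'.\end{aligned}$$
Put $L=M_{21}M_{11}^{-1/2}$. The triple $(M_{11},L,M_{22}-LL^\top)$ determines $M$. We show that its law is close to that of $(M_0,P'\eta,M')$.

By Chebyshev's inequality, with probability $1-o(1)$ we have $a-\sqrt d\,\Gamma=\bar R^\top K\prec1$ and $N_0-dI\prec\sqrt d$. Condition on such $R$ and $N_0$. Then $M_{11}/d=S^2+O_\prec(d^{-1/2})$. Hence
$$L=P'(\bar R\Gamma+\xi^*)S^{-1},\qquad\xi^*=\xi+\bar RC_1+\xi C_2,$$
where $C_1=aM_{11}^{-1/2}S-\Gamma$ and $C_2=N_0^{1/2}M_{11}^{-1/2}S-I$ are both $O_\prec(d^{-1/2})$. We make three replacements, each costing $o(1)$ in total variation.

1. Replace $\xi\xi^\top$ by $\xi^*\xi^{*\top}$ in $M_{22}$. With high probability, $\|\xi^*\xi^{*\top}-\xi\xi^\top\|_*\prec\sigma\sqrt n$. So Lemma 7 applies to $N'$.
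2. Replace $\xi^*$ by a standard Gaussian matrix, again called $\xi$. The rows of $\xi^*$ are independent Gaussians whose means and covariances are within $O_\prec(d^{-1/2})$ of $0$ and $I$. The Kullback–Leibler divergence is $O_\prec(n/d)$.
3. Now $L$ and $M_{22}$ no longer involve $N_0$, so we stop conditioning on it and replace $M_{11}$ by $M_0$. Since $\|a^\top a-d\Gamma^\top\Gamma\|_*\prec\sqrt n$, Lemma 7 applies to $N_0$.

The matrix $[\eta,R']$ equals $[\bar R,\xi]$ times an orthogonal matrix. So $\bar R\bar R^\top+\xi\xi^\top=\eta\eta^\top+R'R'^\top$, and the triple has become $(M_0,P'\eta,M')$. ∎

**Lemma 4 (A round preserves matching and shrinks the means).** Let $\mu,\tilde\mu$ be matched, with $\|\Gamma\|,\|\tilde\Gamma\|\le\gamma\prec\sigma$. Uniformly over typical $\eta$, the laws $\mu',\tilde\mu'$ are bounded and matched, and $m',\tilde m'\prec\gamma\sigma\sqrt d$.

*Proof.* For smooth $u$, Taylor's theorem and matching give
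$$\int u\,d(\mu_i-\tilde\mu_i)\prec\sum_{t=1}^J\sigma^{J-t}\sup\|D^tu\|,\tag{11}$$
where the supremum is over a ball of radius $O_\prec(1)$ containing the supports. We have $m_i-\tilde m_i\prec\sigma^{J-1}$, so $\Gamma-\tilde\Gamma\prec\sigma^J$. Taking $u=(z-m_i)^{\otimes j}$ in (11) shows that the centered laws are also matched.

Let $\bar\mu_i$ be the centered law, and write (10) as $R_i'=T(\bar R_i)$. By Bayes' rule, the $j$th moment of $\mu_i'$ is
$$\int T^{\otimes j}F_\Gamma\,d\bar\mu_i\Big/\int F_\Gamma\,d\bar\mu_i.$$
Here $F_\Gamma=1+O_\prec(\gamma)$ and $T(z)=z+O_\prec(\gamma)$. So $\mu'$ is bounded and $m_i'\prec\gamma$. This gives $m'\prec\gamma\sqrt n=\gamma\sigma\sqrt d$, and likewise for $\tilde m'$.

To compare the moments, first replace $\tilde\Gamma$ by $\Gamma$ in the integrands, at cost $O_\prec(\sigma^J)$. The $t$th derivative of $T^{\otimes j}F_\Gamma$ in $z$ is $O_\prec(\sigma^{(t-j)_+})$. By (11), the numerators differ by $O_\prec(\sigma^{J-j})$ and the denominators by $O_\prec(\sigma^J)$. ∎

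**Lemma 5 (Later rounds carry no information).** Let $\mu,\tilde\mu$ be matched, with $Pm,P\tilde m\prec\sigma^t\sqrt d$ for an integer $t\ge2$. Then the total variation distance between $\mathsf M(\mu,P,\nu)$ and $\mathsf M(\tilde\mu,P,\nu)$ tends to zero.

*Proof.* The statement concerns arbitrary sequences, so the convergence is uniform once the implied constants are fixed. We use downward induction on $t$. If $t\ge J+1$, then $Pm,P\tilde m\prec1$, and Lemma 6 applies to both laws.

Otherwise, run one round with a $K$ whose span contains the columns of both $Pm$ and $P\tilde m$. Then $\Gamma,\tilde\Gamma\prec\sigma^2$ and $\Gamma-\tilde\Gamma\prec\sigma^J$. By Lemma 3, it suffices to compare the three parts of the round.

*The matrix $M_0$.* We have $d\|\Gamma^\top\Gamma-\tilde\Gamma^\top\tilde\Gamma\|_*\prec d\sigma^{J+2}\asymp\sigma\sqrt d$. So Lemma 7 applies.

*The rows of $\eta$.* Put $F^\circ=F_\Gamma-1-z^\top\Gamma\eta_i$. Since $\bar\mu_i$ is centered, $\eta_i$ has density $1+\int F^\circ d\bar\mu_i$. For $z,\eta_i\prec1$, formula (9) gives
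$$D_z^jF^\circ\prec\sigma^{2\max(j,2)},\qquad D_\Gamma F^\circ\prec\sigma^2.$$
By (11), the two densities differ by $O_\prec(\sigma^{J+2})$ on $|\eta_i|\le\log d$, and both are $1+o(1)$ there. The squared Hellinger distance between the laws of $\eta$ is therefore $O_\prec(n\sigma^{2J+4}+nd^{-10})=o(1)$.

*The matrix $M'$.* Given typical $\eta$, Lemma 4 supplies the induction hypothesis with $t+1$. ∎

**Lemma 6 (A nearly centered signal is invisible).** If $\mu$ is bounded and $Pm\prec1$, then $\mathsf M(\mu,P,\nu)$ is within $o(1)$ of $\mathrm{Wis}(P,\nu)$ in total variation.

*Proof.* Centering $R$ changes $PRR^\top P$ by $O_\prec(\sqrt n)$ in nuclear norm. By Lemma 7, we may assume $m=0$. The map $M\mapsto PMP$ cannot increase total variation, so we may also assume $P=I$.

Let $\omega(M)\propto(\det M)^se^{-\operatorname{tr}M/2}$ be the Wishart density, where $s=(\nu-n-1)/2$. The density of $\mathsf M(\mu,I,\nu)$ is $\omega_1(M)=\mathbb E\,\omega(M-RR^\top)$. The event $\mathcal E=\{M\succeq dI/2\}$ has probability $1-o(1)$ under both. It suffices to show that $\int_{\mathcal E}\omega_1^2/\omega\le1+o(1)$, since then $\int_{\mathcal E}(\omega_1-\omega)^2/\omega\to0$.

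Take independent $R,\hat R\sim\mu$ and substitute $Q=M-RR^\top-\hat R\hat R^\top$. On $\mathcal E$ we have $Q\succeq dI/4$. With $a=Q^{-1/2}R$ and $b=Q^{-1/2}\hat R$,
$$\frac{\omega(M-RR^\top)\,\omega(M-\hat R\hat R^\top)}{\omega(M)}=\omega(Q)\left[\frac{\det(I+aa^\top)\det(I+bb^\top)}{\det(I+aa^\top+bb^\top)}\right]^s.$$
The bracket equals $\det(I-B^\top B)^{-1}$, where $B=(I+a^\top a)^{-1/2}a^\top b\,(I+b^\top b)^{-1/2}$. Since $\|B\|\le\|a^\top b\|\prec\sigma^2$, the $s$th power of the bracket is at most $\exp(d\|R^\top Q^{-1}\hat R\|^2)$.

Fix $Q$ and $\hat R$. By Hoeffding's lemma, each of the $k^2$ entries of $R^\top Q^{-1}\hat R$ is centered and sub-Gaussian with variance proxy $O_\prec(n/d^2)$. By Hölder's inequality, the exponential has expectation at most $1+O_\prec(n/d)$ over $R$. Integrating over $Q$ and $\hat R$ completes the proof. ∎

**Lemma 7 (Shifting a Wishart matrix).** Let $N\sim\mathrm{Wis}(P,\nu)$ with $\operatorname{rank}P\le d/2$ and $\nu=d-O(1)$. For symmetric $B=PBP$, the total variation distance between $N+B$ and $N$ is at most $C\|B\|_*/\sqrt d$.

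*Proof.* By the spectral theorem and the triangle inequality, we may assume $B=tuu^\top$ with $|u|=1$. Choose a basis of the range of $P$ that begins with $u$. The Schur complement $N_{11}-N_{12}N_{22}^{-1}N_{21}$ is independent of $(N_{12},N_{22})$ and is $\chi^2$ with $\nu-\operatorname{rank}P+1$ degrees of freedom. Adding $B$ only shifts this variable by $t$. Its density is unimodal with maximum $O(d^{-1/2})$, which gives the bound. ∎

## 5 Learned Policies Miss the Benefit

**Theorem 3.** Under Assumptions 1–2, fix any model $g$ on $\mathbb R^k$, draw $U$ uniformly, and let $n\le d^{1-\delta}$ with $0<\delta<1$. Let $\hat B\subseteq\mathbb R^d$ be any subgroup computed from the data, and let $X$ be a new individual. For all fixed $C,\epsilon>0$, with probability tending to one, either $\Pr_X(\hat B)<d^{-C}$ or
$$\max_a\big|\mathbb E_X[r(X,a)\mid X\in\hat B]-\mathbb E_X\,r(X,a)\big|\le\epsilon.$$

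*Proof.* Let $P$ project on the span of $X_1,\dots,X_n$. Condition on the data, on $\hat B$ and on $PU$. Since $\mathbb E\|PU\|^2=kn/d$, we may assume $\|PU\|^2\le d^{-\delta/2}$. The labels depend on $U$ only through $PU$. Therefore $(I-P)U=\Omega\,(I-U^\top PU)^{1/2}$, where $\Omega$ is a uniform $k$-frame in the range of $I-P$.

Call a pair $(x,x')$ good if $|U^\top Px|$ and $|U^\top Px'|$ are at most $d^{-\delta/8}$, and the Gram matrix of $(I-P)x/\sqrt d$ and $(I-P)x'/\sqrt d$ is within $d^{-\delta/8}$ of $I_2$. By Gaussian tail bounds, an independent Gaussian pair fails to be good with probability at most $e^{-d^{\,b}}$ for some $b>0$.

A fixed-size corner of a Haar orthogonal matrix, multiplied by the square root of the dimension, converges in total variation to a standard Gaussian matrix [16]. Hence, uniformly over good pairs, the conditional law of $(U^\top x,U^\top x')$ converges in total variation to $N(0,I_{2k})$.

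Write $r(x,a)-\mathbb E_Xr(X,a)=u(U^\top x)$, where $u$ is bounded and has Gaussian mean zero. Expanding the square as an integral over pairs gives
$$\mathbb E_\Omega\Big(\mathbb E_X\big[\mathbf 1_{\hat B}(X)\,u(U^\top X)\big]\Big)^2\le o(1)\Pr\nolimits_X(\hat B)^2+e^{-d^{\,b}}.$$
Chebyshev's inequality finishes the proof. ∎

Suppose that $a^*$ is the unique best intervention. Apply the theorem to the sets $\{\hat\pi=a\}$ for a learned policy $\hat\pi$. With high probability, $a^*$ remains best on each such set of probability at least $d^{-C}$. The gain of $\hat\pi$ over $a^*$ is then at most $|\mathcal A|d^{-C}$. With known propensities, a KPT fold that selects $a^*$ is conditionally unbiased for exactly this gain.

## 6 Explicit Thresholds and Unknown Covariate Distributions

In this section $c=0$. Let $\zeta_q$ be the largest zero of the $q$th Hermite polynomial, so that $\zeta_1=0$, $\zeta_2=1$ and $\zeta_3=\sqrt3$.

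**Proposition 3.** Let $Y$ be binary, $k=1$, $r(z,0)=1/2$ and $r(z,1)=\operatorname{logit}^{-1}(\epsilon(z-t))$ with $\epsilon>0$. If $t=0$, then $J=1$. If $\zeta_q<t<\zeta_{q+1}$, then $J=2q$ for all sufficiently small $\epsilon$.

*Proof.* Write $\tau=r(\cdot,1)-r(\cdot,0)$ and let $Z\sim N(0,1)$. If $t=0$, then $\mathbb E\tau=0$, so a null model with the same means has $\tilde\tau=0$. Since $\mathbb E[Z\tau(Z)]\ne0$, Lemma 1(c) gives $J=1$.

If $t>0$, a null model with the same means has $\tilde\tau\le0$. Also $4\tau/\epsilon\to z-t$ in $L^2$ as $\epsilon\to0$. The maximum of $\mathbb E[Zu^2]/\mathbb Eu^2$ over polynomials of degree less than $q$ is $\zeta_q$. Indeed, it is the top eigenvalue of the Jacobi matrix whose characteristic polynomial is the $q$th Hermite polynomial.

Since $t<\zeta_{q+1}$, some $u$ of degree at most $q$ has $\mathbb E[\tau u^2]>0$ for small $\epsilon$. No null model matches this moment, so $J\le2q$.

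For the converse, consider $\Lambda(u)=\mathbb E[(t-Z)u(Z)]$ on polynomials of degree at most $2q-1$. A nonnegative polynomial in this space is a sum of squares of polynomials of degree less than $q$. Since $t>\zeta_q$, $\Lambda$ is positive on every nonzero such polynomial. By separation, $\Lambda$ is interior to the cone of functionals $u\mapsto\mathbb E[bu]$ with $b\ge0$ bounded. It is therefore interior to a simplex with vertices in that cone.

For small $\epsilon$, the functional $u\mapsto-4\mathbb E[\tau u]/\epsilon$ lies in this simplex. It is thus represented by some $b_\epsilon$ with $0\le b_\epsilon\le C$, where $C$ does not depend on $\epsilon$. The model $\tilde r(\cdot,0)=1/2$, $\tilde r(\cdot,1)=1/2-\epsilon b_\epsilon/4$ is null and matches all coefficients below order $2q$. ∎

We finally drop Assumption 2. Keep $\beta_w=\mathbb E[Xf_w(X)]$, and let $s(x)$ list the monomials of degree at most $q$ in the scores $\langle\beta_w,x\rangle$. Define
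$$Q_a=\mathbb E[r(X,a)\,s(X)s(X)^\top],\qquad\rho=\min_a\max_{a'}\lambda_{\max}(Q_{a'}-Q_a).$$
Each entry of $Q_a$ is estimated without bias by the U-statistic with kernel
$$e_a^{-1}\mathbf 1\{A_0=a\}\,Y_0\prod_{l=1}^j\mathbf 1\{W_l=w_l\}\langle X_l,X_0\rangle,\qquad j\le2q.$$
Let $\hat\rho$ be the resulting plug-in estimate.

**Theorem 4.** Under Assumption 1, let $X$ have any distribution with $\mathbb E\langle u,X\rangle^{4q}\le C_0$ for all unit vectors $u$. Suppose $n>2q$ and $\varepsilon=d^{2q/(2q+1)}/n\le1$. Then $\mathbb E(\hat\rho-\rho)^2\le C\varepsilon$, where $C$ depends only on $q$, $C_0$, $\ell$ and $(e_a)$. The test that rejects when $\hat\rho>\sqrt{C\varepsilon/\alpha}$ has level $\alpha$ for $H_0:\psi=0$. Its power tends to one if $\varepsilon\to0$ while $\rho$ stays bounded away from zero.

*Proof.* We apply (5). Suppose that $I$ contains $t$ of the indices $1,\dots,j$. Integrating out the other $j-t$ leaves a factor $b(O_0)$, which is a bounded variable times $j-t$ linear forms of bounded norm.

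If $0\in I$, Hölder's inequality bounds $\|\mathbb E[h\mid O_I]\|_{L^2}^2$ by $C\,\mathbb E[b^2|X|^{2t}]\le C'd^t$. If $0\notin I$, the bound is
$$C\|\mathbb E[bX^{\otimes t}]\|^2=C\,\mathbb E[b(O)b(O')\langle X,X'\rangle^t]\le C'd^{t/2},$$
by Cauchy–Schwarz, where $O'$ is an independent copy of $O$. The squared terms in (5) are thus at most constant multiples of $d^t/n^{t+1}\le\varepsilon$ and, for $t\ge1$, of $d^{t/2}/n^t\le\varepsilon$. Since $\rho$ is Lipschitz in the $Q_a$, the error bound follows.

If $\psi=0$, some intervention $a$ is best almost everywhere. Then $Q_{a'}\preceq Q_a$ for all $a'$, so $\rho=0$. Chebyshev's inequality gives the level and the power. ∎

In Proposition 3 with $\zeta_q<t<\zeta_{q+1}$, we found that $\mathbb E\tau<0<\mathbb E[\tau u^2]$ for a polynomial $u$ of degree at most $q$. So $\rho>0$, and this test attains the optimal exponent $2q/(2q+1)$ without knowing the covariate distribution.
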